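# Error Bounds for All Convex Quadratic Losses: A Characterization of Regularizers and Exact Exponents for Sorted Nuclear Norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the proper closed convex regularizers on a Euclidean space that give a local proximal-gradient error bound at every solution, for every convex quadratic loss. They are those whose subdifferential is metrically subregular throughout its graph and has locally polyhedral fibers. Sufficiency is essentially known. We prove necessity and show that, for norms, least-squares losses already force both conditions. The reduced KKT mapping of Li and Li is metrically subregular for all convex quadratic smooth terms and all affine inner maps exactly when the outer function and its conjugate both belong to this class.

We then characterize the orthogonally invariant norms on real matrices that belong to the class. They include every sorted nuclear norm $\sum_i w_i\sigma_i(X)$ with strictly decreasing positive weights. Least squares with such a norm satisfies the Luo–Tseng error bound without injectivity or strict complementarity. For arbitrary nonzero nonincreasing nonnegative weights, the worst-case Hölder exponent is exactly $1/(2^{\tau+1}-1)$. Here $\tau$ is the number of ties among the weights, reduced by one for an explicit family of tie patterns. All error-bound constants may depend on the data.

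## 1 Introduction

This paper asks which regularizers guarantee an error bound regardless of the other problem data. The setting is the convex composite problem

$$\min_v\ F(v):=f_1(v)+f_2(Av+b), \tag{P}$$

where $f_1$ is convex and differentiable and $f_2$ is proper, closed and convex. The main special case is

$$\min_v\ \tfrac12\|Bv-y\|^2+P(v). \tag{LS}$$

Li and Li [12] relate primal and dual error bounds for (P) to metric subregularity of a reduced KKT mapping. For (LS) with a norm $P$, their Proposition 4.11 derives all these bounds from that single hypothesis. They verify the hypothesis for every $B$ and $y$ when $P$ is polyhedral, an $\ell_{1,q}$ norm with $1<q\le2$, or a sparse-group norm. The noninjective nuclear-norm model lies outside their results. We determine how far this list can be extended, and how much is lost for a natural family of matrix norms beyond it.

### 1.1 Related work

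The polyhedral theory goes back to Hoffman [9], Robinson [16], and Luo and Tseng [14]. Tseng [18] and Zhou, Zhang and So [22] treated group norms. Yuan, Zeng and Zhang [20] obtained the corresponding KKT statements.

Zhou and So [21] isolated two sufficient conditions for the error bound. One is metric subregularity of $\partial P$. The other is bounded linear regularity of an affine subspace and a fiber of $\partial P$, which is automatic for polyhedral fibers; see also [8]. They also showed that the nuclear norm has the error bound under strict complementarity and can lose it otherwise. Cui, Ding and Zhao [6] proved that subregularity passes from an absolutely symmetric function to the associated function of singular values. Their growth results require, in addition, a second-order condition or bounded linear regularity.

More recently, Nghia and Pham [15] used quadratic growth of a regularizer and its conjugate to study isolated calmness. Ding, Lu and Yang [7] obtained KKT metric subregularity from related growth conditions and strict complementarity. Our aim is instead to find conditions on the regularizer alone that are necessary as well as sufficient.

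Our necessity proof uses a theorem of Klee [10]. An earlier converse to a Hoffman-type estimate, for convex sets, is due to Walkup and Wets [19]. Our Hölder estimates use facial reduction [5], as developed for error bounds by Sturm [17] and Lourenço [13]. Our lower bound adapts Sturm's repeated-squaring example. For the ordinary nuclear norm the relevant cone is the positive semidefinite cone, so that case follows from [17, 21], and we claim no novelty for it.

### 1.2 Main contributions and outline

Theorem 3.1 shows that subregularity of $\partial P$ and local polyhedrality of its fibers are necessary for the error bound to hold with every convex quadratic loss. It thereby identifies the norms for which the hypothesis of [12, Proposition 4.11] holds for all $B$ and $y$.

Theorem 3.2 answers the corresponding question for the KKT mapping, with quadratic $f_1$ and arbitrary $A$ and $b$. As a consequence, the full-row-rank assumption in [12, Corollary 3.18] cannot be deleted for any nonpolyhedral norm $f_2$.

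Theorem 4.2 reduces the characterization for orthogonally invariant norms to conditions on the underlying vector norm. Theorem 4.4 gives the exact worst-case exponent for every sorted nuclear norm on real matrices. In particular, separating the weights of the nuclear norm by arbitrarily small amounts restores the Lipschitzian error bound for every least-squares instance.

Section 2 collects definitions and standard facts. Section 3 contains the characterizations, Section 4 treats matrix norms, and Section 5 concludes. The remaining proofs are in the appendices.

### 1.3 Notation

All spaces are real, finite-dimensional and Euclidean. Matrices carry the Frobenius norm, and $\|\cdot\|_2$ is the spectral norm. We write $\operatorname{ri}$ for relative interior. Convex quadratic functions may have a linear part and a singular Hessian. The symbol $\kappa$ denotes a positive constant that may change between occurrences. It may depend on the data and on the bounded region considered, but not on the variable point.

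## 2 Preliminaries and problem setting

### 2.1 Residual mappings and error bounds

We follow [12]. The dual objective and the reduced KKT mapping of (P) are

$$d(x)=f_2^*(x)+f_1^*(-A^\top x)-\langle b,x\rangle,\qquad
\mathcal M(v,x)=\begin{pmatrix}\nabla f_1(v)+A^\top x\\ Av+b-\partial f_2^*(x)\end{pmatrix}.$$

Put $\mathcal V=\arg\min F$, $\Lambda=\arg\min d$, $\mathcal S=\mathcal M^{-1}(0)$ and $F^\star=\inf F$. The residuals are

$$r_P(v)=\operatorname{prox}_{f_2(A\cdot+b)}(v-\nabla f_1(v))-v,\qquad r_D(x)=\operatorname{dist}(0,\partial d(x)).$$

A problem written as $f+P$ is always represented with $f_1=f$, $f_2=P$, $A=I$ and $b=0$. We use the following terms.

- The *primal local error bound* holds at $\bar v\in\mathcal V$ if $\operatorname{dist}(v,\mathcal V)\le\kappa\|r_P(v)\|$ near $\bar v$.
- The *dual local error bound* holds at $\bar x\in\Lambda$ if $\operatorname{dist}(x,\Lambda)\le\kappa r_D(x)$ near $\bar x$.
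- The *Luo–Tseng error bound* holds if, for each $\zeta\ge F^\star$, there are $\kappa,\epsilon>0$ such that the primal inequality holds whenever $F(v)\le\zeta$ and $\|r_P(v)\|\le\epsilon$.
- $\mathcal M$ is *metrically subregular* at a point of $\mathcal S$ if $\operatorname{dist}((v,x),\mathcal S)\le\kappa\operatorname{dist}(0,\mathcal M(v,x))$ near that point.

If $\mathcal S\ne\emptyset$, both problems are solvable and strong duality holds, so the following results apply.

**Proposition 2.1** ([12, Propositions 2.2 and 2.9, Corollaries 3.18 and 3.19]). *Let $(\bar v,\bar x)\in\mathcal S$, and let $\nabla f_1$ be locally Lipschitz.*

(i) *$\mathcal S=\mathcal V\times\Lambda$.*

(ii) *If $F$ has bounded level sets, the Luo–Tseng error bound is equivalent to the primal local error bound at all points of $\mathcal V$.*

(iii) *If $A$ has full row rank, metric subregularity of $\mathcal M$ at $(\bar v,\bar x)$ is equivalent to the primal local error bound at $\bar v$.*

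(iv) *If $f_1$ is strongly convex, metric subregularity of $\mathcal M$ at $(\bar v,\bar x)$ is equivalent to the dual local error bound at $\bar x$.*

The next equivalences are standard; see [1, 4, 8].

**Lemma 2.2.** *Let $F=f+P$, where $P$ is proper, closed and convex and $f$ is convex with locally Lipschitz gradient. Let $\bar v\in\mathcal V$ and $\gamma\ge2$. If one of the following holds near $\bar v$, then all three do:*

(a) $\operatorname{dist}^\gamma(v,\mathcal V)\le\kappa(F(v)-F^\star)$;

(b) $\operatorname{dist}^{\gamma-1}(v,\mathcal V)\le\kappa\operatorname{dist}(0,\partial F(v))$;

(c) $\operatorname{dist}^{\gamma-1}(v,\mathcal V)\le\kappa\|r_P(v)\|$.

*Proof.* See Appendix A. ∎

We call (a) *growth of order $\gamma$*.

### 2.2 Local polyhedrality and facial regularity

A closed convex set is *polyhedral at* one of its points if it agrees with a polyhedron near that point. If a closed convex set contains $\bar v$, the projection of $v$ onto it lies within $\|v-\bar v\|$ of $\bar v$. Hoffman's bound [9] therefore applies near $\bar v$ to sets that are polyhedral at $\bar v$.

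**Lemma 2.3** (Klee [10]). *Let $\Omega$ be closed and convex. If the cone $R_\Omega(v):=\mathbb R_+(\Omega-v)$ is closed for every $v\in\Omega$, then $\Omega$ is polyhedral at each of its points.*

*Proof.* See Appendix A. ∎

Let $P$ be proper, closed and convex. For $x$ in the range of $\partial P$, define

$$\Gamma^P_x(v)=P(v)+P^*(x)-\langle x,v\rangle\ge0,\qquad
\mathcal F_P(x)=\{v:\Gamma^P_x(v)=0\}=(\partial P)^{-1}(x).$$

**Definition 2.4.** The function $P$ is *facially regular* if the following hold whenever $\bar x\in\partial P(\bar v)$:

- **(G)** $\operatorname{dist}^2(v,\mathcal F_P(\bar x))\le\kappa\,\Gamma^P_{\bar x}(v)$ near $\bar v$;
- **(L)** $\mathcal F_P(\bar x)$ is polyhedral at $\bar v$.

By Lemma 2.2, (G) is metric subregularity of $\partial P$ at $\bar v$ for $\bar x$. If (G) holds at every point of $\mathcal F_P(\bar x)$, compactness and lower semicontinuity extend the inequality to every bounded set. Polyhedral functions are facially regular by Hoffman's bound.

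For a norm, $x$ ranges over the dual unit ball, $P^*(x)=0$, and $\mathcal F_P(x)$ is a pointed closed convex cone. Condition (L) at all points then says that these cones are polyhedral.

## 3 Error bounds and KKT metric subregularity for all data

### 3.1 The primal error bound

A *structured loss* is a function $f(v)=h(Bv)+\langle c,v\rangle$, where $h$ is finite and differentiable, and is strongly convex with Lipschitz gradient on each compact convex set. Every convex quadratic function is a structured loss.

Let $\bar v$ minimize $F=f+P$, and put $\bar x=-\nabla f(\bar v)$ and $\mathcal L=\bar v+\ker B$. Then

$$F(v)-F^\star=\bigl[h(Bv)-h(B\bar v)-\langle\nabla h(B\bar v),B(v-\bar v)\rangle\bigr]+\Gamma^P_{\bar x}(v).$$

The bracket is nonnegative and vanishes exactly on $\mathcal L$. Hence $\mathcal V=\mathcal F_P(\bar x)\cap\mathcal L$. If (G) holds, then near $\bar v$,

$$\operatorname{dist}^2(v,\mathcal F_P(\bar x))+\operatorname{dist}^2(v,\mathcal L)\le\kappa(F(v)-F^\star). \tag{1}$$

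**Theorem 3.1.** *For a proper closed convex function $P$, the following are equivalent.*

(a) *$P$ is facially regular.*

(b) *For every structured loss $f$, the primal local error bound holds at every minimizer of $f+P$.*

(c) *The same holds for every convex quadratic $f$.*

*If $P$ is a norm, they are also equivalent to each of the following.*

(d) *For all $B$ and $y$, problem (LS) satisfies the Luo–Tseng error bound.*

(e) *For all $B$ and $y$, the reduced KKT mapping of (LS) is metrically subregular at every KKT point.*

*Proof.* The implication (a) ⇒ (b) is the argument of [21]. Inequality (1) and Hoffman's bound give quadratic growth, and Lemma 2.2 applies. Clearly (b) ⇒ (c).

*(c) ⇒ (a).* Fix $\bar x$ in the range of $\partial P$, and write $\Gamma=\Gamma^P_{\bar x}$ and $\mathcal F=\mathcal F_P(\bar x)$. The loss $f=-\langle\bar x,\cdot\rangle$ and Lemma 2.2 give (G).

Suppose that (L) fails somewhere on $\Omega:=\mathcal F$. By Lemma 2.3, there are $\bar v\in\Omega$ and a unit vector $e\in\operatorname{cl}R_\Omega(\bar v)\setminus R_\Omega(\bar v)$. Let $B$ be the orthogonal projection onto $e^\perp$, and take

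$$f(v)=\tfrac12\|B(v-\bar v)\|^2-\langle\bar x,v\rangle. \tag{2}$$

Then $F(v)-F^\star=\frac12\|B(v-\bar v)\|^2+\Gamma(v)$. Since $e\notin R_\Omega(\bar v)$,

$$\mathcal V=\Omega\cap(\bar v+\mathbb Re)\subseteq\bar v-\mathbb R_+e .$$

Choose $v_j=\bar v+t_je_j\in\Omega$ with $t_j\downarrow0$ and $e_j\to e$. We obtain

$$F(v_j)-F^\star=\tfrac12t_j^2\|Be_j\|^2=o(t_j^2),\qquad \operatorname{dist}(v_j,\mathcal V)\ge t_j\langle e,e_j\rangle .$$

Thus quadratic growth fails at $\bar v$, contradicting (c).

*Norms.* By Proposition 2.1 and Lemma 2.2, each of (d) and (e) says that every instance of (LS) has quadratic growth at every solution. This follows from (c). It remains to show that it implies (a).

If $\mathcal F=\{0\}$, homogeneity gives $\|v\|\le\kappa\Gamma(v)$, and both (G) and (L) hold. Otherwise, put $H=\{v:\langle\bar x,v\rangle=1\}$ and $\Omega=\mathcal F\cap H$. This set is compact, and $\mathcal F=\mathbb R_+\Omega$.

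The instance $Bv=\langle\bar x,v\rangle$, $y=2$ has objective

$$\tfrac32+\tfrac12(\langle\bar x,v\rangle-1)^2+\Gamma(v)$$

and solution set $\Omega$. Its quadratic growth gives $\operatorname{dist}^2(v,\mathcal F)\le\kappa\Gamma(v)$ on the compact set $H\cap\{P\le2\}$. By scaling,

$$\operatorname{dist}^2(v,\mathcal F)\le\kappa P(v)\Gamma(v)$$

whenever $\langle\bar x,v\rangle\ge P(v)/2$. For all other $v$ we have $\Gamma(v)>P(v)/2$, and the same estimate follows from $0\in\mathcal F$. This proves (G).

For (L), repeat the construction (2) with this $\Omega$. Now $e\perp\bar x$, so the line $\bar v+\mathbb Re$ lies in $H$. Also, (2) differs by a constant from $\frac12\|Bv-y\|^2$ with $y=B\bar v+\bar x$. The same contradiction shows that $\Omega$ is polyhedral at each point. Being compact, it is a polytope, so $\mathcal F$ is polyhedral. ∎

The Hessian in (2) has a one-dimensional kernel. Hence, for any regularizer violating (L), the strong convexity assumed in [12, Proposition 4.8] cannot be relaxed by even one dimension.

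### 3.2 KKT metric subregularity without structural assumptions

We now allow an arbitrary matrix $A$ and a singular quadratic term, so that neither (iii) nor (iv) of Proposition 2.1 need apply.

**Theorem 3.2.** *Fix a proper closed convex function $f_2$. Let the data of (P) range over all primal dimensions, all convex quadratic $f_1$, and all $A$ and $b$ for which $\mathcal S\ne\emptyset$. The following are equivalent.*

(a) *Both $f_2$ and $f_2^*$ are facially regular.*

(b) *For all data, $\mathcal M$ is metrically subregular at every point of $\mathcal S$.*

(c) *For all data, the primal and dual local error bounds hold at every solution.*

*Proof.* Assume (a), fix $(\bar v,\bar x)\in\mathcal S$, and put $\bar z=A\bar v+b$. Translate $(\bar v,\bar x)$ to the origin and set

$$g(z)=f_2(\bar z+z)-f_2(\bar z)-\langle\bar x,z\rangle,\qquad Q=\nabla^2f_1 .$$

The translated $\mathcal M$, and up to constants the translated $F$ and $d$, are those of the problem with data $\frac12\langle v,Qv\rangle$, $g$, $A$ and $b=0$. Both $g$ and $g^*$ are nonnegative and vanish at $0$. By (a), their zero sets $Z$ and $W$ agree with polyhedral cones near $0$, and near $0$,

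$$\operatorname{dist}^2(z,Z)\le\kappa g(z),\qquad\operatorname{dist}^2(x,W)\le\kappa g^*(x). \tag{3}$$

We have $\mathcal V=\{v:Qv=0,\ Av\in Z\}$ and $\Lambda=W\cap\ker A^\top$. Near the origin, Hoffman's bound gives

$$\begin{aligned}\operatorname{dist}(v,\mathcal V)&\le\kappa\bigl(\|Qv\|+\operatorname{dist}(Av,Z)\bigr),\\ \operatorname{dist}(x,\Lambda)&\le\kappa\bigl(\|A^\top x\|+\operatorname{dist}(x,W)\bigr).\end{aligned}\tag{4}$$

*(a) ⇒ (c).* We have $\|Qv\|^2\le\kappa\langle v,Qv\rangle$, and the conjugate of $\frac12\langle\cdot,Q\cdot\rangle$ dominates a positive multiple of $\|\cdot\|^2$. Thus (3) and (4) give quadratic growth of $F$ and of $d$. Apply Lemma 2.2, with $f=0$ in the case of $d$.

*(a) ⇒ (b).* For $(v,x)$ near the origin, put $r=\operatorname{dist}(0,\mathcal M(v,x))$ and $\delta=\operatorname{dist}((v,x),\mathcal S)$. We may assume $r<\delta$. Choose $z\in\partial g^*(x)$ such that

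$$a=Qv+A^\top x,\qquad u=z-Av$$

satisfy $\|(a,u)\|=r$. Then $z$ is also near $0$.

Let $(v^*,x^*)$ be the projection of $(v,x)$ onto $\mathcal S$, and put $z^*=Av^*$. Since $Qv^*=0$ and $A^\top x^*=0$, we have $\langle z^*,x^*\rangle=0$ and

$$\langle z-z^*,x-x^*\rangle+\langle v,Qv\rangle=\langle a,v-v^*\rangle+\langle u,x-x^*\rangle\le r\delta. \tag{5}$$

Because $Z$ and $W$ agree with cones near $0$, we have $2z^*\in Z$ and $2x^*\in W$. The Fenchel–Young inequality gives

$$2\langle x^*,z\rangle\le g(z),\qquad 2\langle z^*,x\rangle\le g^*(x).$$

(A comparison of this kind is obtained at relative interior points in [7, Lemma 1].) Since $\langle z,x\rangle=g(z)+g^*(x)$, inequality (5) yields

$$\tfrac12g(z)+\tfrac12g^*(x)+\langle v,Qv\rangle\le r\delta .$$

Hence $\operatorname{dist}(z,Z)$, $\operatorname{dist}(x,W)$ and $\|Qv\|$ are at most $\kappa\sqrt{r\delta}$. Also $\|Av-z\|\le r$ and $\|A^\top x\|\le r+\|Qv\|$. As $r\le\sqrt{r\delta}$, (4) gives $\delta\le\kappa\sqrt{r\delta}$. Therefore $\delta\le\kappa r$.

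*(b) or (c) ⇒ (a).* First take $A=I$ and $b=0$. Every minimizer $v$ gives the KKT point $(v,-\nabla f_1(v))$. Either hypothesis yields the primal local error bound at $v$, using Proposition 2.1(iii) in case (b). By Theorem 3.1, $f_2$ is facially regular.

Next take $f_1=\frac12\|\cdot\|^2$. Then

$$d(x)=\tfrac12\|A^\top x\|^2-\langle b,x\rangle+f_2^*(x), \tag{6}$$

and every minimizer $x$ gives the KKT point $(-A^\top x,x)$. Either hypothesis yields the dual local error bound at $x$, using Proposition 2.1(iv) in case (b). Up to a constant, every convex quadratic function occurs as the smooth part of (6). By Lemma 2.2 and Theorem 3.1, $f_2^*$ is facially regular. ∎

**Corollary 3.3.** *A norm $f_2$ satisfies the conditions of Theorem 3.2 if and only if it is polyhedral. For every other norm there are $A$ and $b$ such that, with $f_1=\frac12\|\cdot\|^2$, the primal local error bound holds but $\mathcal M$ fails to be metrically subregular at some KKT point.*

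*Proof.* A polyhedral norm has a polyhedral conjugate, so both are facially regular. For any other norm, $\mathcal F_{f_2^*}(0)$ is the dual unit ball, which is compact and not a polytope. Thus $f_2^*$ violates (L). By Theorem 3.1 and Lemma 2.2, the dual local error bound fails for some objective (6), and Proposition 2.1(iv) applies. The primal bound follows from strong convexity and Lemma 2.2. ∎

## 4 Applications

We work in $\mathbb R^{p\times q}$ with $p\le q$. Let $\mathbb R^p_\downarrow$ be the cone of nonincreasing nonnegative vectors, and let $\sigma(X)\in\mathbb R^p_\downarrow$ be the vector of singular values. We write $[\xi]$ for the $p\times q$ matrix with diagonal $\xi$ and zeros elsewhere. Every vector in $\mathbb R^p_\downarrow$ is extended by a zero $(p+1)$st entry.

With $n=\min\{p+1,q\}$, define the *ties* and *descents* of $\mu\in\mathbb R^p_\downarrow$ by

$$T(\mu)=\{1\le i<n:\mu_i=\mu_{i+1}\},\qquad D(\mu)=\{1\le i\le p:\mu_i>\mu_{i+1}\}.$$

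Thus $p$ is a tie exactly when $\mu_p=0$ and $q>p$.

### 4.1 Orthogonally invariant norms

Every orthogonally invariant norm has the form $P=\phi\circ\sigma$, where $\phi$ is a norm on $\mathbb R^p$ invariant under signed permutations. By invariance, it suffices to study the fibers $\mathcal F_P([\mu])$ with $\mu\in\mathbb R^p_\downarrow$ in the dual unit ball of $\phi$.

Let $I_1,\dots,I_N$ be the successive index sets on which $\mu$ takes its distinct positive values. Let $I_0\subseteq\{1,\dots,p\}$ be the set on which it vanishes. Denote by $\mathcal N_\mu$ the space of matrices

$$X=\operatorname{diag}(X_1,\dots,X_N,X_0),$$

where $X_j$ is symmetric of order $|I_j|$ for $j\ge1$, and $X_0$ is arbitrary and occupies the remaining rows and columns. If $I_0=\emptyset$, then $X_0$ has no rows and we set $\|X_0\|_2=0$.

Let $\mathcal G_\mu$ be the group of maps $X\mapsto UXV^\top$, with $U$ and $V$ orthogonal, that fix $[\mu]$. It acts by orthogonal conjugation on each of $X_1,\dots,X_N$, and by two-sided orthogonal multiplication on $X_0$. It therefore moves any element of $\mathcal N_\mu$ to some $[\xi]$, with $\xi$ nonincreasing on each block and nonnegative on $I_0$.

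Von Neumann's inequality states that

$$\Delta_\mu(X):=\langle\mu,\sigma(X)\rangle-\langle[\mu],X\rangle\ge0,$$

with equality exactly when $X$ and $[\mu]$ have a common ordered singular value decomposition; see [11]. The zero set $\mathcal K_\mu$ of $\Delta_\mu$ thus consists of the $\mathcal G_\mu$-images of the matrices $[\xi]$ with $\xi\in\mathbb R^p_\downarrow$. Equivalently, with $X_{N+1}:=X_0$,

$$\mathcal K_\mu=\{X\in\mathcal N_\mu:\lambda_{\min}(X_j)\ge\|X_{j+1}\|_2\ \text{ for }1\le j\le N\}. \tag{7}$$

For $X\in\mathcal K_\mu$, the singular values of $X_j$ are the $\sigma_i(X)$ with $i\in I_j$. Finally, $\Gamma^P_{[\mu]}$ is $\mathcal G_\mu$-invariant, and

$$\Gamma^P_{[\mu]}(X)=\Gamma^\phi_\mu(\sigma(X))+\Delta_\mu(X),\qquad\Gamma^P_{[\mu]}([\xi])=\Gamma^\phi_\mu(\xi). \tag{8}$$

**Lemma 4.1.** *Let $P=\phi\circ\sigma$ and $\mu$ be as above.*

(i) *If $\phi$ is polyhedral, then $\operatorname{dist}(X,\mathcal F_P([\mu]))\le\kappa\,\Gamma^P_{[\mu]}(X)$ for all $X\in\mathcal N_\mu$.*

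(ii) *If $\phi$ satisfies (G) everywhere, then so does $P$.*

*Proof.* Part (ii) is due to Cui, Ding and Zhao [6]. Both parts are proved in Appendix B. ∎

**Theorem 4.2.** *The norm $P=\phi\circ\sigma$ is facially regular if and only if $\phi$ is facially regular and*

$$T(\mu)\subseteq T(\xi)\quad\text{whenever }\xi,\mu\in\mathbb R^p_\downarrow\text{ and }\mu\in\partial\phi(\xi). \tag{9}$$

*Proof.* See Appendix B. ∎

### 4.2 Sorted nuclear norms

For nonzero $w\in\mathbb R^p_\downarrow$, the *sorted nuclear norm* is

$$\|X\|_w=\sum_{i=1}^pw_i\sigma_i(X).$$

It is the matrix analogue of the SLOPE norm [3], and its underlying vector norm is polyhedral.

**Definition 4.3.** The vector $w$ is *exceptional* if $k-1\in T(w)$ and $k+1\in T(w)$ for every $k\in D(w)$. Set

$$\tau(w)=\begin{cases}|T(w)|-1,&w\text{ exceptional},\\ |T(w)|,&\text{otherwise}.\end{cases}$$

**Theorem 4.4.** *Let $w\in\mathbb R^p_\downarrow\setminus\{0\}$, $\tau=\tau(w)$ and $P=\|\cdot\|_w$.*

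(i) *For every structured loss $f$ and every minimizer $\bar X$ of $F=f+P$, the following hold near $\bar X$:*

$$\operatorname{dist}(X,\mathcal V)^{2^{\tau+1}}\le\kappa(F(X)-F^\star),\qquad
\operatorname{dist}(X,\mathcal V)\le\kappa\|r_P(X)\|^{1/(2^{\tau+1}-1)} .$$

(ii) *Some instance of (LS) has a solution at which the second inequality fails for every larger exponent. If $\tau\ge1$, an instance with $\tau+1$ observations suffices.*

*Proof.* See Appendix B. ∎

**Corollary 4.5.** *Let $w_1>\dots>w_p>0$. For all $B$ and $y$, problem (LS) with $P=\|\cdot\|_w$ satisfies the Luo–Tseng error bound, and its reduced KKT mapping is metrically subregular at every KKT point. For general $w$, these conclusions hold for all $B$ and $y$ exactly when $T(w)=\emptyset$.*

*Proof.* An exceptional vector has at least two ties, so $\tau(w)=0$ exactly when $T(w)=\emptyset$. Apply Theorem 4.4 and Proposition 2.1. ∎

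For these weights, [12, Proposition 4.11] also supplies the dual error bounds. Table 1 evaluates $\tau$ in the main cases. The Ky Fan $k$-norm has $k$ weights equal to one, followed by zeros.

**Table 1.** The value of $\tau$ for $p\ge2$. The worst-case exponent is $1/(2^{\tau+1}-1)$.

| Norm | $q=p$ | $q>p$ |
|---|---|---|
| Strictly decreasing positive weights | $0$ | $0$ |
| Positive weights with $N$ distinct values | $p-N$ | $p-N$ |
| Spectral norm | $p-2$ | $p-1$ |
| Ky Fan $k$-norm, $2\le k\le p-2$ | $p-3$ | $p-2$ |
| Ky Fan $(p-1)$-norm, $p\ge3$ | $p-2$ | $p-2$ |

## 5 Conclusion

Facial regularity is the exact requirement on a convex regularizer for a primal local error bound with every convex quadratic loss. Imposing it on the conjugate as well is the exact requirement for KKT metric subregularity with such losses and arbitrary affine inner maps. Among norms, the second class contains only the polyhedral ones. The first contains sorted nuclear norms arbitrarily close to the nuclear norm. Within that family, the worst-case exponent is determined by the number and position of the ties.

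## Appendix A. Proofs in Section 2

**Proof of Lemma 2.2.** For $e\in\partial F(v)$, convexity gives $F(v)-F^\star\le\|e\|\operatorname{dist}(v,\mathcal V)$. Hence (a) implies (b).

Assume (b). Take $v$ near $\bar v$ with $\delta=\operatorname{dist}(v,\mathcal V)>0$ and $\epsilon=F(v)-F^\star<\infty$. Put $\lambda=\delta^2/(8\epsilon)$ and $u=\operatorname{prox}_{\lambda F}(v)$. Then $\|u-v\|^2\le2\lambda\epsilon=\delta^2/4$, so $u$ is near $\bar v$ and $\operatorname{dist}(u,\mathcal V)\ge\delta/2$. The subgradient $(v-u)/\lambda\in\partial F(u)$ has norm at most $4\epsilon/\delta$. Applying (b) at $u$ gives (a).

Again assume (b), and now put $u=v+r_P(v)$. Then $u\to\bar v$ as $v\to\bar v$. The vector $\nabla f(u)-\nabla f(v)-r_P(v)$ belongs to $\partial F(u)$ and has norm at most $\kappa\|r_P(v)\|$. Thus

$$\operatorname{dist}(v,\mathcal V)\le\|r_P(v)\|+\kappa\|r_P(v)\|^{1/(\gamma-1)},$$

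which gives (c).

Finally, if $e\in\partial F(v)$, then $v=\operatorname{prox}_P(v-\nabla f(v)+e)$. Nonexpansiveness gives $\|r_P(v)\|\le\|e\|$, so (c) implies (b). ∎

**Proof of Lemma 2.3.** Suppose first that $K=R_\Omega(v)$ is polyhedral. It is generated by finitely many $e_j$ with $v+e_j\in\Omega$. The convex hull of $v$ and the points $v+e_j$ lies in $\Omega$ and agrees with $v+K$ near $v$. Hence $\Omega$ agrees with $v+K$ near $v$. It therefore suffices to prove that $K$ is polyhedral, which we do by induction on the ambient dimension.

If $e\in K$ and $v+2te\in\Omega$ with $t>0$, then

$$R_K(e)=K+\mathbb Re=R_\Omega(v+te).$$

So $K$ satisfies the hypothesis of the lemma, and by the same argument so does $R_K(e)$. For $e\ne0$, the cone $R_K(e)$ is the product of a line and a cone in $e^\perp$. It is polyhedral by induction. Thus $K$ agrees with the polyhedral cone $R_K(e)$ near each of its nonzero points $e$.

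By compactness of the unit sphere, a finite intersection $K'$ of these cones contains $K$ and agrees with it near every nonzero point of $K$. If $K'=K$, we are done. If $z\in K'\setminus K$, then every segment from $z$ to a point of $K$ first meets $K$ at the origin. In that case $K$ is $\{0\}$ or a ray, and is again polyhedral. ∎

## Appendix B. Proofs in Section 4

**Proof of Lemma 4.1.** (i) By $\mathcal G_\mu$-invariance we may assume $X=[\xi]$. The claim then follows from (8) and Hoffman's bound for the polyhedral function $\Gamma^\phi_\mu$.

(ii) The case $\mu=0$ is immediate. For $\mu\ne0$, we first prove

$$\operatorname{dist}^2(X,\mathcal K_\mu)\le\kappa\|X\|\Delta_\mu(X). \tag{10}$$

A matrix $X$ is orthogonal to all $S[\mu]+[\mu]S'$, with $S$ and $S'$ skew-symmetric, exactly when $X[\mu]^\top$ and $[\mu]^\top X$ are symmetric. Comparing entries shows that this means $X\in\mathcal N_\mu$.

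Let $\|X\|=1$, and write $X=X'+E$ with $X'\in\mathcal N_\mu$ and $E\perp\mathcal N_\mu$. Choose skew-symmetric $S,S'$ with $E=S[\mu]+[\mu]S'$ and $\|S\|+\|S'\|\le\kappa\|E\|$. Von Neumann's inequality and Taylor's formula give, for $t>0$,

$$\Delta_\mu(X)\ge\langle e^{tS}[\mu]e^{tS'}-[\mu],X\rangle\ge(t-\kappa t^2)\|E\|^2 .$$

A fixed small $t$ gives $\|E\|^2\le\kappa\Delta_\mu(X)$. Part (i), applied to the norm $\|\cdot\|_\mu$, gives $\operatorname{dist}(X',\mathcal K_\mu)\le\kappa\Delta_\mu(X')$. Since $\Delta_\mu$ is Lipschitz, and bounded on the unit sphere,

$$\operatorname{dist}(X,\mathcal K_\mu)\le\kappa(\|E\|+\Delta_\mu(X))\le\kappa\sqrt{\Delta_\mu(X)} .$$

Homogeneity proves (10).

Now let $X$ range over a bounded set and put $\epsilon=\Gamma^P_{[\mu]}(X)$. By (8) and (10), some $\widetilde X\in\mathcal K_\mu$ lies within $\kappa\sqrt\epsilon$ of $X$. Write $\widetilde X=G([\sigma(\widetilde X)])$ with $G\in\mathcal G_\mu$. By (8) and (G) for $\phi$, some $\xi\in\mathcal F_\phi(\mu)$ lies within $\kappa\sqrt\epsilon$ of $\sigma(X)$. Since $\sigma$ is Lipschitz, the matrix $G([\xi])\in\mathcal F_P([\mu])$ lies within $\kappa\sqrt\epsilon$ of $X$. ∎

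**Proof of Theorem 4.2.** Suppose that $P$ is facially regular. By (8), $\mathcal F_\phi(\mu)$ corresponds to the intersection of the polyhedral cone $\mathcal F_P([\mu])$ with the diagonal matrices. Hence it is polyhedral, and (G) passes to $\phi$ by Hoffman's bound.

Let $i\in T(\mu)$. If $i<p$, consider the simultaneous rotations of rows $i,i+1$ and columns $i,i+1$. If $i=p$, consider the rotations of columns $p,p+1$. These form a connected subgroup of $\mathcal G_\mu$. It permutes the finitely many unit extreme vectors of the pointed cone $\mathcal F_P([\mu])$, so it fixes each of them and hence the whole cone pointwise. It fixes $[\xi]$ only if $\xi_i=\xi_{i+1}$. This proves (9).

Conversely, suppose that $\phi$ is facially regular and (9) holds. Lemma 4.1(ii) gives (G). Let $X\in\mathcal F_P([\mu])$ and $\xi=\sigma(X)$. By (8), $X\in\mathcal K_\mu$ and $\xi\in\mathcal F_\phi(\mu)$. By (9), the blocks $X_1,\dots,X_N$ are multiples of the identity, and $X_0=0$ if $q>p$.

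Suppose that $q=p$ and $|I_0|\ge2$. Since $\mu_p=0$, changing the sign of $\xi_p$ preserves membership in $\mathcal F_\phi(\mu)$. By convexity, so does replacing $\xi_p$ by zero. Applying (9) to the resulting vector shows that $\xi$ vanishes on $I_0$, so $X_0=0$.

In the remaining cases $X_0$ is empty or $1\times1$. Thus $X$ is always diagonal, and $\mathcal F_P([\mu])=\{[\xi]:\xi\in\mathcal F_\phi(\mu)\}$ is polyhedral. ∎

**Proof of Theorem 4.4(i).** Say that a closed convex set $\mathcal F$ has *depth at most $t$* if, for every affine subspace $\mathcal L$ meeting it,

$$\operatorname{dist}(X,\mathcal F\cap\mathcal L)\le\kappa\bigl(\operatorname{dist}(X,\mathcal F)+\operatorname{dist}(X,\mathcal L)\bigr)^{2^{-t}} \tag{11}$$

on bounded sets. By projecting onto $\mathcal F$, it suffices to check (11) for $X\in\mathcal F$. By Hoffman's bound for two affine subspaces, nonempty affine sections of $\mathcal F$ inherit its depth bound. If $\mathcal L$ meets $\operatorname{ri}\mathcal F$, then (11) holds with $t=0$ by [2, Corollary 3].

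We show that every fiber $\mathcal F_P(Y)$ has depth at most $\tau$. The assertion then follows from (1), Lemma 4.1(ii) and Lemma 2.2.

*Step 1: tight ties.* For $\mu\in\mathbb R^p_\downarrow$, put

$$s_i(\mu)=\sum_{j\le i}(w_j-\mu_j),\qquad0\le i\le p+1 .$$

Let $\mathcal A$ be the set of $\mu\in\mathbb R^p_\downarrow$ with $D(w)\subseteq D(\mu)$ and all $s_i(\mu)\ge0$. It contains $w$. Summation by parts gives

$$\Gamma_\mu(X):=\|X\|_w-\langle[\mu],X\rangle=\Delta_\mu(X)+\sum_{i=1}^ps_i(\mu)\bigl(\sigma_i(X)-\sigma_{i+1}(X)\bigr).$$

Thus, for $\mu\in\mathcal A$, the matrix $[\mu]$ is in the dual unit ball, and

$$\mathcal F_\mu:=\mathcal F_P([\mu])=\{X\in\mathcal K_\mu:\sigma_i(X)=\sigma_{i+1}(X)\text{ whenever }i\le p,\ s_i(\mu)>0\}. \tag{12}$$

Call $i\in T(\mu)$ *tight* if $s_i(\mu)=0$, and let $\nu(\mu)$ be the number of tight ties. Every tie $i$ of $\mu\in\mathcal A$ is a tie of $w$, so $s_{i-1}(\mu)+s_{i+1}(\mu)=2s_i(\mu)$. Consequently,

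$$i\text{ is a tight tie of }\mu\ \Longrightarrow\ s_{i-1}(\mu)=s_{i+1}(\mu)=0. \tag{13}$$

Steps 2 and 3 prove, by induction on $\dim\mathcal F_\mu$, that $\mathcal F_\mu$ has depth at most $\nu(\mu)$ for all $\mu\in\mathcal A$.

*Step 2: one facial reduction.* We may assume that $\mathcal L$ meets $\mathcal F_\mu$ but misses its relative interior. This cannot happen in dimension zero. By separation, there is a matrix $Z$ such that $\langle Z,\cdot\rangle$ is constant on $\mathcal L$ and strictly smaller on $\operatorname{ri}\mathcal F_\mu$. The constant is the maximum of a linear function on a cone, so it is zero.

After applying an element of $\mathcal G_\mu$ to $\mathcal L$ and $Z$, we may assume that the projection of $Z$ onto $\mathcal N_\mu$ is $[z]$, with $z$ nonincreasing on each block and nonnegative on $I_0$.

For all small $\epsilon>0$, the vector $\mu'=\mu+\epsilon z$ lies in $\mathbb R^p_\downarrow$ and retains every descent of $\mu$. It also satisfies $s_i(\mu')>0$ whenever $s_i(\mu)>0$. If $s_i(\mu)=0$ with $1\le i\le p$, then (12) shows that $[(1,\dots,1,0,\dots,0)]$, with $i$ ones, lies in $\mathcal F_\mu$. Hence $z_1+\dots+z_i\le0$ and $s_i(\mu')\ge0$. Therefore $\mu'\in\mathcal A$, and every tight tie of $\mu'$ is a tight tie of $\mu$.

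Fix $\epsilon$ so small that $\mu+2\epsilon z\in\mathcal A$ as well. The identity $2\Gamma_{\mu'}=\Gamma_\mu+\Gamma_{\mu+2\epsilon z}$ gives $\mathcal F_{\mu'}\subseteq\mathcal F_\mu$. For $X\in\mathcal F_\mu$,

$$\Gamma_{\mu'}(X)=-\epsilon\langle Z,X\rangle\le\kappa\operatorname{dist}(X,\mathcal L). \tag{14}$$

Thus $\mathcal F_{\mu'}=\mathcal F_\mu\cap Z^\perp$. This cone has smaller dimension than $\mathcal F_\mu$ and the same intersection with $\mathcal L$. By induction, on bounded sets,

$$\operatorname{dist}(X,\mathcal F_\mu\cap\mathcal L)\le\kappa\bigl(\operatorname{dist}(X,\mathcal F_{\mu'})+\operatorname{dist}(X,\mathcal L)\bigr)^{2^{-\nu(\mu')}}. \tag{15}$$

*Step 3: a square root is lost only if a tight tie is lost.* On bounded subsets of $\mathcal F_\mu$, Lemma 4.1(ii) and (14) give

$$\operatorname{dist}(X,\mathcal F_{\mu'})\le\kappa\operatorname{dist}(X,\mathcal L)^{1/2}.$$

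By (15), estimate (11) holds with $t=\nu(\mu')+1$. This is enough if $\nu(\mu')<\nu(\mu)$.

Suppose instead that $\mu$ and $\mu'$ have the same tight ties. We claim that $\mathcal F_\mu\subseteq\mathcal N_{\mu'}$. The blocks of $\mu'$ refine those of $\mu$, so we examine $X\in\mathcal F_\mu$ one block at a time.

- Let $j\ge1$. By (13), either all ties inside $I_j$ are tight or none is. In the first case, $I_j$ is also a positive block of $\mu'$. In the second, (12) makes $X_j$ a multiple of the identity.
- On $I_0$ both $w$ and $\mu$ vanish, so $s_i(\mu)=s_p(\mu)$ there. If $s_p(\mu)>0$, then $X_0=0$ by (12). If $X_0$ has no rows or is $1\times1$, there is nothing to check.
- In the remaining case, all ties in $I_0$ are tight for both $\mu$ and $\mu'$, so $\mu'$ is constant on $I_0$. If $q>p$, then $p$ is one of these ties and $\mu'_p=0$. If $q=p$, then $p-1$ is one of them, and $0\le s_p(\mu')=s_{p-1}(\mu')-\mu'_p=-\mu'_p$. In both cases $I_0$ is also the zero block of $\mu'$.

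This proves the claim. Lemma 4.1(i) and (14) now give $\operatorname{dist}(X,\mathcal F_{\mu'})\le\kappa\operatorname{dist}(X,\mathcal L)$ on $\mathcal F_\mu$. By (15), estimate (11) holds with $t=\nu(\mu)$. The induction is complete.

*Step 4: exceptional weights.* Since $\nu(w)=|T(w)|$, the cone $\mathcal F_w$ has depth at most $|T(w)|$. Suppose that $w$ is exceptional, and perform Step 2 with $\mu=w$. The resulting $\mu'$ differs from $w$.

We claim that $s_k(\mu')>0$ for some $k\in D(w)$. Otherwise, consider two consecutive elements of $\{0\}\cup D(w)$. Between them, the sequence $s_i(\mu')$ is nonnegative, has nondecreasing increments $w_i-\mu'_i$, and vanishes at both ends. Hence it vanishes throughout. After the last descent it is nonnegative and nonincreasing from zero, so it vanishes there too. This would give $\mu'=w$.

For such a $k$, (13) shows that neither $k-1$ nor $k+1$ is a tight tie of $\mu'$. Both are ties of $w$, so $\nu(\mu')\le|T(w)|-2$. The first estimate of Step 3 gives depth at most $|T(w)|-1$. Thus $\mathcal F_w$ has depth at most $\tau$ in all cases.

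*Step 5: arbitrary fibers.* By von Neumann's inequality, the dual unit ball is the convex hull of the matrices $U[w]V^\top$ with $U$ and $V$ orthogonal. Write a point $Y$ of this ball as a convex combination of such matrices, and let $Y_1$ be one with positive coefficient.

The function $\Gamma^P_Y$ is the same convex combination of the corresponding nonnegative functions, so $\mathcal F_P(Y)\subseteq\mathcal F_P(Y_1)$. Since $\Gamma^P_Y-\Gamma^P_{Y_1}=\langle Y_1-Y,\cdot\rangle$,

$$\mathcal F_P(Y)=\mathcal F_P(Y_1)\cap(Y_1-Y)^\perp .$$

This is an affine section of an isometric copy of $\mathcal F_w$, so it has depth at most $\tau$. ∎

**Proof of Theorem 4.4(ii).** If $\tau=0$, take $B=I$. The solution is unique, and $r_P$ is Lipschitz and vanishes there. Hence no exponent larger than one is possible. Assume from now on that $\tau\ge1$, and write $T=T(w)$.

*Step 1: a chain of linear equations.* Choose $k\in D(w)$. Unless $w$ is exceptional, choose it so that $k-1\notin T$ or $k+1\notin T$.

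Partition $\{1,\dots,n\}$ into the level sets of $w$, omitting the set $\{p+1\}$ if it occurs. Call a level set *upper* if its indices are at most $k$, and *lower* otherwise. On each side, order the sets starting from the cut between $k$ and $k+1$. Write $J'$ for the successor of $J$ on its side.

The *pivot* $\pi(J)$ is $\min J$ for an upper set and $\max J$ for a lower set. There are $|T|$ nonpivot indices, all at most $p$. Below, $\pm$ means $+$ for upper sets and $-$ for lower sets.

Define the linear function

$$\ell(X)=\begin{cases}0,&k=p,\\X_{k+1,k+1},&k<p,\ k+1\notin T,\\X_{kk},&k+1\in T.\end{cases}$$

Put $\ell_J=\ell$ for the first set on each side, and recursively

$$\ell_{J'}(X)=\sum_{i\in J}X_{ii}-(|J|-1)\ell_J(X).$$

For a nonpivot $i\in J$, let

$$a_i(X)=\pm(X_{ii}-\ell_J(X)),\qquad b_i(X)=\pm X_{i,\pi(J)} .$$

If $w$ is exceptional, then $k$ is a nonpivot and $a_k\equiv0$. In that case we discard $k$. List the $\tau$ remaining nonpivots as $i_1,\dots,i_\tau$, taking first the lower ones in increasing order and then the upper ones in decreasing order. Set

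$$B_0X=\bigl(a_{i_1}(X),\ a_{i_2}(X)-b_{i_1}(X),\ \dots,\ a_{i_\tau}(X)-b_{i_{\tau-1}}(X)\bigr)\in\mathbb R^\tau .$$

*Step 2: if $X\in\mathcal K_w$ and $B_0X=0$, then $b_{i_\tau}(X)=0$.* Let $X_J$ be the block of $X$ in (7) that belongs to $J$. Call an upper set $J$ *controlled* if $X_J\succeq\ell_J(X)I$. Call a lower set $J$ *controlled* if $\|X_J\|_2\le\ell_J(X)$.

The first upper set is controlled if $\ell(X)\le\sigma_k(X)$, and the first lower set is controlled if $\ell(X)\ge\sigma_{k+1}(X)$. For $k=p$, the first condition holds and there are no lower sets. For $k<p$, (7) gives

$$X_{kk}\ge\sigma_k(X)\ge\sigma_{k+1}(X)\ge X_{k+1,k+1}, \tag{16}$$

and there are three cases.

- Suppose $k+1\notin T$. Then (16) controls the first upper set. If $w_{k+1}>0$, then $\{k+1\}$ is a positive block and $\ell(X)=\sigma_{k+1}(X)$. If $w_{k+1}=0$, then $k+1=p=q$, and there are no lower nonpivots.
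- Suppose $k+1\in T$ and $k-1\notin T$. Then $\{k\}$ is a positive block and $\ell(X)=\sigma_k(X)$.
- Suppose $w$ is exceptional. Then $i_1=k+1$, and $a_{i_1}(X)=0$ forces equality throughout (16).

So the first set is controlled on each side that contains a nonpivot.

Suppose that $J$ is controlled and that $a_i(X)=0$ for a nonpivot $i\in J$. Then row $i$ has no nonzero off-diagonal entry. For an upper set, this holds because $X_J-\ell_J(X)I$ is positive semidefinite with a zero diagonal entry at $i$. For a lower set, it holds because the norm of the row is at most $\|X_J\|_2\le\ell_J(X)=X_{ii}$. Hence $b_i(X)=0$. If $i=i_j$ with $j<\tau$, the next equation gives $a_{i_{j+1}}(X)=0$.

Suppose further that $J$ has a successor and that $a_i(X)=0$ for all its nonpivots. This includes the discarded index, if there is one. The symmetric block $X_J$ is then diagonal, with pivot entry $\ell_{J'}(X)$. That entry is a singular value $\sigma_i(X)$ with $i\in J$, so $J'$ is controlled.

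Proceeding along the list from $a_{i_1}(X)=0$, we obtain $b_{i_j}(X)=0$ for all $j$.

*Step 3: a curve in $\mathcal K_w$ that nearly solves the equations.* For $\theta\in[0,1]$, put $\theta_{i_j}=\theta^{2^{\tau-j}}$. If $k$ was discarded, put $\theta_k=0$. For $|J|\ge2$, let $u_J\in\mathbb R^J$ have entry $1$ at the pivot and entry $\theta_i$ at each nonpivot $i$. For $|J|=1$, let $u_J=0$.

Let $\lambda=0$ if $k=p$, and $\lambda=n+1$ otherwise. Put $\lambda_J=\lambda$ for the first set on each side, and $\lambda_{J'}=\lambda_J\pm\|u_J\|^2$. Form the block diagonal matrix with blocks

$$\lambda_JI\pm u_Ju_J^\top .$$

Keep its first $p$ rows and append zero columns to obtain $X(\theta)\in\mathbb R^{p\times q}$.

The spectrum of each block lies between $\lambda_J$ and $\lambda_J\pm\|u_J\|^2$. Since $\sum_J\|u_J\|^2\le n$, all blocks are positive semidefinite, and their spectra are ordered as in (7). Deleting a row does not increase the spectral norm of the last block. Hence $X(\theta)\in\mathcal K_w$. Also $X(\theta)\ne0$, since either $\lambda>0$ or some upper set has at least two elements.

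In each case of the definition of $\ell$, we have $\ell(X(\theta))=\lambda$. By induction, $\ell_J(X(\theta))=\lambda_J$. Therefore $a_i(X(\theta))=\theta_i^2$ and $b_i(X(\theta))=\theta_i$, which gives

$$B_0X(\theta)=(\theta^{2^\tau},0,\dots,0),\qquad b_{i_\tau}(X(\theta))=\theta. \tag{17}$$

*Step 4: the least-squares instance.* Take $BX=(\langle[w],X\rangle,B_0X)$ and $y=(2,0,\dots,0)\in\mathbb R^{\tau+1}$. The objective of (LS) is

$$F(X)=\tfrac32+\tfrac12(\langle[w],X\rangle-1)^2+\tfrac12\|B_0X\|^2+\Delta_w(X).$$

Put $\widehat X(\theta)=X(\theta)/\|X(\theta)\|_w$. This is a continuous curve in $\mathcal K_w$ on which $\langle[w],\cdot\rangle=1$. By (17), $\widehat X(0)$ is a solution and $F^\star=3/2$. Every solution therefore lies in $\mathcal K_w\cap\ker B_0$, so $b_{i_\tau}$ vanishes on $\mathcal V$ by Step 2. Using (17) again,

$$\operatorname{dist}(\widehat X(\theta),\mathcal V)\ge\theta/\kappa,\qquad F(\widehat X(\theta))-F^\star\le\kappa\,\theta^{2^{\tau+1}} .$$

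Thus growth of order $\gamma$ fails at $\widehat X(0)$ for every $\gamma\in[2,2^{\tau+1})$. By Lemma 2.2, the residual bound fails there for every exponent in $(1/(2^{\tau+1}-1),1]$, and hence also for every exponent above one. ∎
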